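# A PIGEONHOLE PROOF OF THE CONVERGENCE OF GRID-BASED METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Coope and Price for direct searches over grids which may be translated, rotated, scaled and sheared. If the objective function is continuously differentiable, the iterates and search directions are bounded, the determinants of the grid bases are bounded away from zero, and the mesh size tends to zero, then every cluster point of the grid local minimizers is stationary. The proof rests on one application of the pigeonhole principle. It uses no subsequences, limiting bases, structural equivalence or cosine measure. The same estimates give the companion theorem on the full sequence of iterates, for methods which make a finite ray search along the direction of best drop.

**Key words.** Direct search, grid-based optimization, positive bases, pigeonhole principle, convergence analysis.

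**AMS subject classifications.** 65K05, 90C56

## 1. Introduction

Coope and Price [4] proved that a direct search over successively finer grids still locates stationary points of a smooth function when each grid has its own origin, orientation and shape, subject to the bounds listed in Theorem 4.1 below. The difficulty is one of uniformity. At a non-stationary point every positive basis contains a descent direction, but the bases change, and the slopes along these directions must be prevented from tending to zero.

In [4] this is done by compactness. The bases are sorted into finitely many classes of "structurally equivalent" ones. Subsequences are extracted along which the points converge, the class is fixed, and the basis vectors converge. The limiting vectors are shown to form a positive basis, and the finite difference inequalities are then carried to the limit. The analysis of Audet and Dennis [1] needs no limiting basis, but its directions come from one finite set, which excludes freely rotating grids.

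The other standard approach, going back to [9], [10], uses a uniform bound on the angle between the negative gradient and the nearest search direction. In its modern form [6], [7], [8] it is very short, because the uniformity is assumed in the form of a positive lower bound on the cosine measure. To recover the theorem of [4], that bound must be proved. The natural way is to minimize over the unit sphere for each class of bases, take the least of the finitely many minima, bound the inverses of the basis matrices, and transfer the result to each grid.

In this paper those steps are replaced by the observation that a negative integer is at most $-1$. The pigeonhole principle supplies a vector, close to a multiple of the gradient, whose inner products with all the search directions are integers. One of these is negative, and the required uniformity follows at once.

The form of the pigeonhole principle used is Blichfeldt's [2], and its application to a long thin body is a classical device in Diophantine approximation (see [3]). I am not aware of an earlier use of it in the analysis of direct search. The passage from a uniform slope to a decrease in the objective is standard [7]. The finiteness of the search on each grid, and the idea that a ray search near a non-stationary point gains a fixed amount, are taken from [4]. All of these facts are proved below.

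Section 2 contains the pigeonhole argument, and Section 3 describes the two frameworks of [4]. Both convergence theorems are proved in Section 4, under their original numbers.

## 2. Grids and positive bases

The function to be minimized is $f:\mathbb R^n\to\mathbb R$, and all norms are Euclidean. The $m$th grid is

$$\mathcal G^{(m)}=x_o^{(m)}+h^{(m)}V^{(m)}\mathbb Z^n,$$

where $x_o^{(m)}$ is its origin, $h^{(m)}>0$ is its mesh size, and $V^{(m)}$ is a nonsingular $n\times n$ matrix.

A *positive basis* is a minimal set of vectors whose nonnegative linear combinations fill $\mathbb R^n$ [5]. A positive basis $\mathcal V_+=\{v_1,\dots,v_p\}$ is *ordered*, with matrix $V=(v_1\ \cdots\ v_n)$, if $V$ is nonsingular and

$$\mathcal V_+\subset V\mathbb Z^n. \tag{2.1}$$

The grid $\mathcal G^{(m)}$ is searched using an ordered positive basis $\mathcal V_+^{(m)}$ with matrix $V^{(m)}$.

**DEFINITION 2.1.** *A point $x\in\mathcal G^{(m)}$ is a grid local minimizer if $f(x+h^{(m)}v)\ge f(x)$ for all $v\in\mathcal V_+^{(m)}$.*

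The pigeonhole principle is needed in the following form: *a compact subset of $\mathbb R^n$ with volume greater than $1$ contains two distinct points whose difference lies in $\mathbb Z^n$.* To see this, cut the set along the cubes $z+[0,1)^n$, $z\in\mathbb Z^n$, and translate each piece by $-z$. The pieces now lie in one cube of volume $1$, so two of them overlap.

**LEMMA 2.2.** *Given $K,\kappa>0$ and a nonzero $g\in\mathbb R^n$, there is a $\delta>0$ with the following property. Every ordered positive basis $\mathcal V_+$ which has $|\det V|\ge\kappa$, and whose members have norm at most $K$, contains a vector $v$ with $g^Tv\le-\delta$.*

*Proof.* Choose $L>0$, depending only on $g$, $K$ and $\kappa$, so large that the tube

$$S=\{tg+w:\ 0\le t\le L,\ \|w\|\le 1/(4K)\}$$

has volume greater than $1/\kappa$. Then $V^TS$ has volume greater than $1$, so two distinct points of it differ by an integer vector. Subtracting the corresponding points of $S$, in the appropriate order, gives a nonzero vector

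$$y=tg+w,\qquad 0\le t\le L,\qquad \|w\|\le 1/(2K),\qquad V^Ty\in\mathbb Z^n .$$

By (2.1) the numbers $y^Tv$, $v\in\mathcal V_+$, are all integers. One of them is negative, because $-y$ is a nonnegative combination of the members of $\mathcal V_+$ and $y^T(-y)<0$. For this $v$,

$$t\,g^Tv=y^Tv-w^Tv\le-1+\tfrac12=-\tfrac12 .$$

Hence $t>0$ and $g^Tv\le-1/(2L)$. Take $\delta=1/(2L)$. $\square$

Condition (2.1) is imposed in [4] to keep trial points on the grid. Here it also supplies the uniformity, and the lemma is false without it. For $0<\epsilon\le1$ the positive basis $\{(1,0),(0,1),(-1,-\epsilon)\}$ satisfies the bounds with $\kappa=1$ and $K=\sqrt2$, yet its least inner product with $g=(0,1)$ is $-\epsilon$.

## 3. The algorithm frameworks

Both frameworks start from a point $x^{(1)}$, with $m=k=1$. To *move* to a point means to call it $x^{(k+1)}$ and increase $k$ by one. Stopping conditions are omitted, since the analysis concerns runs in which they are never invoked.

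**FRAMEWORK A.** Repeat the following steps.

1. Select $h^{(m)}$ and $\mathcal V_+^{(m)}$, and place the origin of $\mathcal G^{(m)}$ at the current iterate.
2. Take the members $v$ of $\mathcal V_+^{(m)}$ in cyclic order. For each, evaluate $f$ on a finite subset of $\mathcal G^{(m)}$ containing $x^{(k)}+h^{(m)}v$, and move to a lowest point of that subset if it is strictly lower than $x^{(k)}$. Leave this step after $|\mathcal V_+^{(m)}|$ consecutive failures to move.
3. Record $\hat x^{(m)}=x^{(k)}$. Run an arbitrary finite procedure, and move to the lowest point found if it is strictly lower than $x^{(k)}$. Increase $m$ by one.

The second framework prescribes a more thorough search, governed by a constant $\beta\ge2$.

**FRAMEWORK B.** Proceed as above, but in step 2 repeat the following, with $h=h^{(m)}$.

- (i) Find a direction of *best drop*, that is, a vector $s$ minimizing $f(x^{(k)}+hs)$ over $\mathcal V_+^{(m)}$. Write $\phi(t)=f(x^{(k)}+ts)$. If $\phi(h)\ge\phi(0)$, go to step 3.
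- (ii) Evaluate $\phi$ at integer multiples $t_0,t_1,\dots$ of $h$ satisfying
$$t_0=h,\qquad t_i<t_{i+1}\le\beta t_i, \tag{3.1}$$
until the first index $\ell$ is reached for which $\phi(t_{\ell+1})\ge\phi(t_\ell)$.
- (iii) Move to a lowest point of some finite subset of $\mathcal G^{(m)}$ containing $x^{(k)}+t_\ell s$.

As in [4], where Framework B is a special case of Framework A, each individual ray search (ii) is understood to be finite. In both frameworks the values $f(x^{(k)})$ strictly decrease, and $\hat x^{(m)}$ is a grid local minimizer on $\mathcal G^{(m)}$.

## 4. Convergence analysis

Each theorem is proved by surrounding a non-stationary point with a ball which the sequence in question visits only finitely often. The same ball serves for both.

**THEOREM 4.1.** *Let an algorithm follow Framework A or B, and suppose that*

- *(a) the iterates $x^{(k)}$ form a bounded sequence;*
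- *(b) $f$ has a continuous gradient;*
- *(c) for some $K,\kappa>0$ and all $m$, $|\det V^{(m)}|\ge\kappa$ and every member of $\mathcal V_+^{(m)}$ has norm at most $K$; and*
- *(d) the mesh sizes $h^{(m)}$ tend to zero.*

*Then $\hat x^{(m)}$ is defined for every $m$, and $\nabla f$ vanishes at every cluster point of $\{\hat x^{(m)}\}$.*

*Proof.* The iterates are distinct and bounded, and a bounded set contains only finitely many points of any one grid. Thus step 2 makes finitely many moves on each grid and then terminates. Hence every $\hat x^{(m)}$ is defined.

Let $x^*$ be any point with $g=\nabla f(x^*)\ne0$, and take $\delta$ from Lemma 2.2. By (b) there is a $\tau>0$ such that $\|\nabla f-g\|\le\delta/(4K)$ within distance $2K\tau$ of $x^*$. Let $B$ be the ball of radius $K\tau$ about $x^*$. Then

$$\left|\frac{d}{dt}f(x+tv)-g^Tv\right|\le\frac{\delta}{4}\qquad\text{for } x\in B,\ \ \|v\|\le K,\ \ 0\le t\le\tau. \tag{4.1}$$

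By (c) and the lemma, each $\mathcal V_+^{(m)}$ has a member $v$ with $g^Tv\le-\delta$. If $h^{(m)}\le\tau$, then (4.1) gives

$$f(x+h^{(m)}v)\le f(x)-\tfrac34\delta h^{(m)}\qquad\text{for all } x\in B, \tag{4.2}$$

and so $\hat x^{(m)}\notin B$. By (d) this holds for all large $m$. Therefore $x^*$ is not a cluster point. $\square$

The statement in [4] has a fifth hypothesis, (e), which says that only finitely many arrays of integer coefficients occur when the bases $\mathcal V_+^{(m)}$ are expressed in terms of the columns of $V^{(m)}$. It has not been used. Its removal is an economy in the proof only, since (c) bounds those coefficients by Cramer's rule. If the norm bound in [4] is read as applying only to the first $n$ members of each basis, then (e) extends it to the remaining members with a larger $K$. Theorem 4.1 therefore gives the original theorem in full on either reading.

For Framework B the conclusion extends to all the iterates.

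**THEOREM 4.2.** *Let an algorithm follow Framework B, and suppose that (a)–(d) hold. If there are infinitely many iterates, then every cluster point of $\{x^{(k)}\}$ is stationary. Otherwise the last iterate is stationary.*

*Proof.* A last iterate equals $\hat x^{(m)}$ for all large $m$, and is stationary by Theorem 4.1. Suppose then that there are infinitely many iterates. Let $x^*$ be non-stationary, and take $\delta$, $\tau$ and $B$ as in the previous proof. Only finitely many iterates are examined on each grid, so for all large $k$ step (i) is first applied to $x^{(k)}$ with a mesh size $h\le\tau$. Consider such a $k$ for which $x^{(k)}\in B$.

Since $s$ gives the best drop, (4.2) implies $\phi(h)-\phi(0)\le-\frac34\delta h$. Thus a ray search is made, and by the mean value theorem $\phi'\le-\frac34\delta$ somewhere in $[0,\tau]$. By (4.1), $\phi'$ varies by at most $\delta/2$ on this interval. Hence

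$$\phi'(t)\le-\delta/4\qquad\text{for } 0\le t\le\tau .$$

The stopping test $\phi(t_{\ell+1})\ge\phi(t_\ell)$ now forces $t_{\ell+1}>\tau$. By (3.1) there is an index $j\le\ell$ with $t_j\le\tau<t_{j+1}\le\beta t_j$. The values $\phi(t_0),\dots,\phi(t_\ell)$ decrease, so

$$f(x^{(k+1)})\le\phi(t_\ell)\le\phi(t_j)\le f(x^{(k)})-\frac{\delta\tau}{4\beta}. \tag{4.3}$$

The sequence $\{f(x^{(k)})\}$ is decreasing, and is bounded below by (a) and (b). Hence (4.3) holds for only finitely many $k$. Thus $B$ contains only finitely many iterates, and $x^*$ is not a cluster point. $\square$

Since the iterates are bounded, their distance from the set of stationary points tends to zero. This is the convergence asserted in Theorem 4.2 of [4].

## 5. Summary

Both convergence theorems of Coope and Price have been proved under their original hypotheses, using only the pigeonhole principle for volumes and elementary calculus. Each grid is treated on its own, so no bases need to be classified, compared or made to converge, and no inverse matrix is estimated.

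The argument is specific to grids. It depends on the integrality condition (2.1), which both frameworks require. For methods whose directions are arbitrary real combinations of the basis vectors, the example in Section 2 shows that the uniformity must come from some other hypothesis, such as a bound on the cosine measure.
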